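# Streaming algorithms for evaluating correlated judges on unlabeled data – unknown groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The decisions of three error independent binary classifiers determine the label prevalence and their own accuracies, up to an exchange of the labels. This two-point theorem is extended here to $n$ classifiers that are arbitrarily correlated within unknown groups. No genericity is assumed, only that the observed vote frequencies do not factor. If the ensemble splits into at least three error independent families, there are at most $2(n-2)$ candidate evaluations. Two remain if every family has fewer than $n/2$ members. Two also remain if the grouping depends on the true label and every group has fewer than $n/4$ members. The count and both thresholds are sharp. A streaming evaluator with $O(n^3)$ counters and no free parameters is constructed for the first two cases, away from the blind spots. It tolerates small correlations between families, with an error of optimal worst-case order. A sharp threshold for any number of labels is also given.

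## 1 Introduction

An ensemble labeling a stream can be summarized by counting its voting patterns. For three error independent binary classifiers, this *data sketch* is enough to grade them. The prevalence $P_\alpha$ of label $\alpha$, for example, satisfies

$$(\Delta_{123}^2+4\Delta_{12}\Delta_{13}\Delta_{23})\,P_\alpha(1-P_\alpha)=\Delta_{12}\Delta_{13}\Delta_{23},$$

where the $\Delta$'s are mixed central moments of the votes. The main theorem of Corrada-Emmanuel [1, Theorem 2] says that just two evaluation points fit such a sketch. That paper leaves open the evaluation variety of correlated classifiers, and it searches for independent trios empirically.

This paper treats ensembles whose correlations are confined to groups, as might happen with classifiers that share training data. The evaluator is not told the groups or their number. Inside a group, any behavior is allowed. Theorems 2 and 3, the main results, determine how much ambiguity this creates. Theorem 4 gives the stream evaluator and Theorem 5 treats more labels. Complete proofs are in the Supplement.

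### 1.1 Explanations of a data sketch

The classifiers are numbered by $[n]=\{1,\dots,n\}$, and both labels $\alpha,\beta$ are assumed to occur in the test. Give classifier $i$ a pair of variables $x_i=(x_{i,\alpha},x_{i,\beta})$ and collect the pattern frequencies in one polynomial,

$$F=\sum_{\ell_1,\dots,\ell_n} f_{\ell_1,\dots,\ell_n}\,x_{1,\ell_1}\cdots x_{n,\ell_n}.$$

A *form on* $I\subseteq[n]$ is a nonzero real polynomial in the $x_i$, $i\in I$, that is homogeneous of degree one in each of these pairs. An *explanation* of the sketch is a pair $(A,B)$ of forms on $[n]$ with nonnegative coefficients and

$$F=A+B.$$

The true explanation puts the $\alpha$ items in $A$ and the $\beta$ items in $B$. Each explanation has an *evaluation point*, made of the prevalence and the label accuracies,

$$P_\alpha=A(\mathbf 1),\qquad P_{i,\alpha}=\frac{\partial_{x_{i,\alpha}}A(\mathbf 1)}{A(\mathbf 1)},\qquad P_{i,\beta}=\frac{\partial_{x_{i,\beta}}B(\mathbf 1)}{B(\mathbf 1)}.$$

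We write $P_\beta=1-P_\alpha$. No sketch can distinguish $(A,B)$ from its *mirror* $(B,A)$, whose point has coordinates $1-P_\alpha$, $1-P_{i,\beta}$, $1-P_{i,\alpha}$. Classifier $i$ is at a *blind spot* if $P_{i,\alpha}+P_{i,\beta}=1$.

### 1.2 A sample definition of correlated groups

The irreducible factors of a form are forms on disjoint sets of classifiers. Call these sets its *groups*. The groups of $A$ are the finest split of the ensemble into sets that vote independently of one another on the $\alpha$ items. The groups of $B$ may be different.

The groups of an explanation are those of $A$ together with those of $B$. Merging overlapping groups until none overlap gives its *families*. Thus different families are independent on both labels, and the classifiers are error independent in the sense of [1] exactly when there are $n$ families. A set of classifiers is *separated* if no two of its members share a group.

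The sketch is *connected* if $F$ is irreducible. This means that the ensemble cannot be cut into two parts whose observed votes are independent, so it can be checked without labels.

### 1.3 Previous work and related topics

Evaluation with independent judges goes back to Dawid and Skene [3], and moment solutions appear in [1, 2, 4]. The two-point theorem is the rank-two case of Kruskal's theorem [5]. When the families are *known*, each can be treated as one judge, and uniqueness follows from Hall and Zhou [6] or Allman, Matias and Rhodes [7]. Those results, and the extension of Kruskal's theorem by Lovitz and Petrov [8], compare decompositions over the same grouping. Here competing explanations may group the classifiers differently.

Two papers on unknown groups are closest to this one. Jaffe et al. [9] recover the groups when all the correlation in each comes from a single hidden binary variable. Bowers and Culpepper [10] allow arbitrary and label-dependent groups. They prove identifiability for *generic* parameters when the ensemble has three parts that are independent on every label. Theorem 2 covers every connected sketch, including the exceptional ones, and Theorem 3 needs no such three parts. Lee and Gu [11] recover unknown blocks of a Gaussian copula model in a high-dimensional regime. Chen et al. [12] take medians over trios when dependencies are sparse and the prevalence is known.

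Several ideas below are borrowed. Latent tree models [13] are well known to be ambiguous about their root, and they supply the extremal examples for Theorem 2. Identities $A+B=C+D$ between factored forms are studied in complexity theory as multilinear depth-four circuits [14, 15, 16]. Restricting to variables that meet each factor at most once is an idea of Karnin et al. [14]. With Kruskal's theorem it yields Theorem 1, and uniqueness for groups below a sufficiently small fraction of $n$. The contributions here are the sharp count, the sharp thresholds and the decoders of Theorem 4, which to my knowledge are new.

## 2 Using a vote among trios to evaluate correlated classifiers

The obvious approach is to run the independent evaluator on all trios and trust the prevailing answer. To see it fail, take three imperfect error independent classifiers. Include $(n-1)/2$ copies of each of the first two and one copy of the third.

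Only about a fraction $3/(2n)$ of the trios are separated. Every other trio contains two copies of one classifier. Its sketch is explained exactly by an independent ensemble in which those copies are perfect. These wrong evaluations are rational and lie in the unit cube, so they trigger none of the algebraic alarms of [1]. Yet every family has fewer than $n/2$ members, and the next section shows that this is enough for a connected sketch.

## 3 Exact evaluation when the groups are unknown

The first theorem interprets connectedness and shows that one separated trio controls the whole ensemble.

**Theorem 1.** *Let $(A,B)$ be an explanation with a separated trio. The sketch is connected if and only if $A$ and $B$ are coprime. This holds, in particular, if no classifier is at a blind spot. If the sketch is connected, only $(A,B)$ and its mirror separate that trio.*

*Sketch of the proof.* Move the variables of all other classifiers into the field of coefficients. Over that field, $F$ is the sketch of three independent classifiers. ∎

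In this setting, then, connectedness fails only when some set of classifiers is pure noise, independent of the label and of everyone else. For three independent classifiers it says that none is at a blind spot. The theorem of [1] needs this condition too, since otherwise at most an informative pair is left.

For larger ensembles the condition is weaker. Take three independent pairs of coin flippers, where partners agree on $\alpha$ items and disagree on $\beta$ items. All six are at blind spots, but their sketch is connected.

**Theorem 2.** *Let $F$ be a connected sketch of $n\ge3$ classifiers.*

*(a) If $F$ has an explanation with $m\ge3$ families, then it has at most $2(n-m+1)\le 2(n-2)$ explanations with three or more families.*

*(b) If $F$ has an explanation in which every family has fewer than $n/2$ members, then it has exactly two such explanations, that one and its mirror.*

*(c) For all $3\le m\le n$, some finite test attains the bound $2(n-m+1)$ with distinct evaluation points. For every even $n\ge4$, part (b) fails if families of size $n/2$ are allowed.*

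*Sketch of the proof.* By Theorem 1, two explanations that are neither equal nor mirrors separate no common trio. Kőnig's theorem then gives a family from each that together cover the ensemble. This proves (b). It also arranges the explanations in a forest with $n-1$ leaves, which gives (a). ∎

The two-point theorem of [1] is the case $n=m=3$.

An ensemble with small groups can still be a single family. This happens when the groups are $\{1,2\},\{3,4\},\dots$ on one label and $\{2,3\},\{4,5\},\dots,\{n,1\}$ on the other. No part of such an ensemble is independent of the rest on both labels. It can nevertheless be evaluated.

**Theorem 3.** *If a connected sketch has an explanation in which every group has fewer than $n/4$ members, then it has exactly two such explanations, that one and its mirror. For every $n$ divisible by $8$, some finite test has a connected sketch with four explanations, of four different prevalences, whose groups all have size $n/4$.*

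*Sketch of the proof.* A competing explanation gives a four-term identity. If two terms share a factor, it breaks into three-term identities, each covered by two groups. Otherwise, an equality of cross-ratios forces eight groups to cover all but two classifiers twice. The example is built from Ptolemy's identity. ∎

## 4 A stream evaluator for nearly independent families

Exact independence is rare on a finite test. As in [1], let $\Gamma_{i,j,\ell}$ and $\Gamma_{i,j,k,\ell}$ be the mixed central moments of the classifiers' correctness indicators over the items with true label $\ell$.

**Theorem 4.** *There is a one-pass evaluator with $O(n^3)$ counters and no free parameters that returns a list of $n-2$ points and one preferred point. Decoding takes a number of arithmetic operations, comparisons and square roots polynomial in $n$.*

*Suppose $[n]$ has a partition into at least three blocks such that $|\Gamma_{i,j,\ell}|,|\Gamma_{i,j,k,\ell}|\le\varepsilon$ whenever the classifiers involved lie in pairwise different blocks. Suppose also that*

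$$\sqrt{P_\alpha P_\beta}\;|P_{i,\alpha}+P_{i,\beta}-1|\ge\delta>0\quad\text{for all } i.$$

*(a) Some listed point is within $15\varepsilon/\delta^3$, in the maximum norm, of the true point or its mirror.*

*(b) If every block has fewer than $n/2$ members, the same holds for the preferred point.*

*(c) Already for $n=3$, no evaluator satisfies (b) with $15$ replaced by $1/10$.*

*Sketch of the proof.* Each trio proposes an evaluation of the whole ensemble, and trios meeting three blocks propose accurate ones. Such trios may be rare. The decoder therefore tests how the trios supporting a proposal are arranged, using graph connectivity. ∎

The evaluator is not given $\varepsilon$, $\delta$ or the blocks. Its error bound does not grow with $n$, and it is exact when $\varepsilon=0$.

## 5 Evaluation with more than two labels

Now let each classifier vote in any finite set, with one variable for each possible vote. An explanation is a list of nonnegative forms summing to $F$, one for each true label. Families are defined as before. A classifier *tells two labels apart* if its vote frequencies on them differ.

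**Theorem 5.** *Let an explanation have $R\ge2$ labels and families of size at most $s$. Suppose every two labels are told apart by more than $(2R-2)s$ classifiers. Then every explanation with at most $R$ labels and families of size at most $s$ is a reordering of it. For all $R$ and $s$, this can fail with exactly $(2R-2)s$ such classifiers, even when the families are known.*

So ignorance of the families does not raise this threshold.

## 6 Advantages and disadvantages of evaluating with unknown groups

The user no longer has to know which classifiers are independent. A bound on the size of the correlated groups is enough, and no model of the correlations or of the stream is needed.

That bound remains an assumption. A correlation shared by the whole ensemble can pass for the true label, and choosing between an explanation and its mirror takes outside knowledge. Theorem 4 also covers less than the exact results. It excludes blind spots and does not decode the single-family ensembles allowed by Theorem 3. No experiments are reported.

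## 7 Broader impacts

Panels of automated judges often contain related models. The thresholds above say how large a related group may be before an audit based on agreement can become ambiguous. They offer no protection against errors common to all the judges.

---

# Supplement

## S1 Three lemmas

The forms in this section may have coefficients of either sign. For a form $T$, let $T^{(i)}$ be its irreducible factor involving $x_i$. For a set $S$ of classifiers, let $K_S$ be the field of real rational functions in the variables of the classifiers outside $S$. If $S$ is separated for $T$, then

$$T=c\prod_{i\in S}T^{(i)},\qquad 0\ne c\in K_S,$$

and each $T^{(i)}$ is a linear form in $x_i$ over $K_S$.

**Lemma 1.** *Let $S$ be separated for forms $T$ and $U$, and let $i\in S$. If $T^{(i)}$ and $U^{(i)}$ are linearly dependent over $K_S$, they are real multiples of each other.*

*Proof.* Clearing denominators gives $gT^{(i)}=hU^{(i)}$ with $g,h$ nonzero polynomials free of $x_i$. The prime $T^{(i)}$ involves $x_i$, so it does not divide $h$. Hence it divides the irreducible $U^{(i)}$. ∎

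**Lemma 2.** *Let $T,U$ be coprime forms on $I$, and let a trio $S\subseteq I$ be separated for both.*

*(i) $T+U$ is irreducible.*

*(ii) If $T+U=T'+U'$ for forms $T',U'$ on $I$ that also separate $S$, then $\{T,U\}=\{T',U'\}$.*

*Proof.* (i) Suppose $\{i,j\}$ is separated for $T$ and $U$. Over $K_{\{i,j\}}$,

$$T+U=c\,T^{(i)}T^{(j)}+c'\,U^{(i)}U^{(j)},$$

which by Lemma 1 is a bilinear form of rank two. So $T+U\neq0$, and $i,j$ lie in the same group of $T+U$. In particular, $S$ lies in one group of $T+U$.

Any other classifier belongs to one group of $T$ and one of $U$. Each of these contains at most one member of $S$. The classifier therefore forms a separated pair with some member of $S$, and lies in the same group of $T+U$ as $S$.

(ii) Say $S=\{1,2,3\}$ and work over $K_S$. Write $T=t_1t_2t_3$ and $U=u_1u_2u_3$ as products of linear forms, and similarly $T'$ and $U'$. By Lemma 1, $t_i$ and $u_i$ are independent. Substituting a nonzero vector $w$ for $x_1$ turns the sum into

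$$t_1(w)\,t_2t_3+u_1(w)\,u_2u_3 .$$

This is never zero, and it has rank one only if $t_1(w)=0$ or $u_1(w)=0$.

If $w$ is a zero of $t_1'$, the sum also equals $u_1'(w)u_2'u_3'$. Hence $u_1'(w)\ne0$, and $t_1'$ is proportional to $t_1$ or $u_1$. Likewise $u'_1$ is proportional to $t_1$ or $u_1$. After possibly exchanging $T'$ and $U'$, we have $t_1'\propto t_1$ and $u_1'\propto u_1$. Comparing coefficients in the basis $t_1,u_1$ gives $T=T'$ and $U=U'$. ∎

**Lemma 3.** *Given two partitions of a finite set, either some $r$ elements lie in pairwise different blocks of both, or the set is covered by at most $r-1$ of the blocks.*

*Proof.* Form a bipartite multigraph with the blocks of one partition on each side. Each element is an edge joining its two blocks. By Kőnig's theorem [17], a largest matching and a smallest vertex cover have the same size. ∎

## S2 Theorem 1: one separated trio fixes the explanation

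If $A$ and $B$ are coprime, $F$ is irreducible by Lemma 2(i). Otherwise they share an irreducible factor $G$. It involves at most one member of the trio, so it is a proper factor of $F$. Moreover, each classifier $i$ in $G$ has

$$P_{i,\alpha}=\partial_{x_{i,\alpha}}G(\mathbf 1)/G(\mathbf 1)=1-P_{i,\beta}$$

and is at a blind spot. The last claim of the theorem is Lemma 2(ii). ∎

## S3 Theorem 2: the evaluation variety for unknown families

**Two families cover the ensemble.** Take two explanations, each with at least three families, that are neither equal nor mirrors. A trio meeting three families of each would be separated for both, contrary to Theorem 1. By Lemma 3, at most two of their families cover $[n]$. Two families of the same explanation cannot do so. Hence

$$S\cup S'=[n]\tag{1}$$

for a family $S$ of the first and a family $S'$ of the second.

**Part (b).** An explanation whose families are all smaller than $n/2$ has at least three of them. Equation (1) is impossible for two such explanations. An explanation also differs from its mirror, because $A$ and $B$ are coprime.

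**Part (a).** Choose one member $e$ of each mirror pair of explanations with at least three families. Let $m_e$ be its number of families, and let $C_e\subseteq[n-1]$ be the union of the $m_e-1\ge2$ families that do not contain classifier $n$.

Apply (1) to $e\ne e'$, naming them so that $n\in S$. Then $C_e=[n]\setminus S\subseteq S'$. There are two possibilities.

- If $n\in S'$, then $C_e$ and $C_{e'}$ are disjoint.
- If $n\notin S'$, then $C_e\subseteq S'\subsetneq C_{e'}$.

So the sets $C_e$ are distinct, and any two are disjoint or nested. When they are nested, the smaller lies within one family of the explanation of the larger.

Together with the singletons of $[n-1]$, these sets form a rooted forest under inclusion. The children of $C_e$ cover it, and each lies within one family of $e$. There are therefore at least $m_e-1$ children. In a rooted forest, the sum over inner nodes of the number of children minus one equals the number of leaves minus the number of roots. Hence

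$$\sum_e (m_e-2)\le n-2 .$$

One term equals $m-2$ and the others are at least $1$. There are thus at most $n-m+1$ mirror pairs.

**Part (c).** Take a tree with one inner vertex of degree $m$ and $n-m$ further inner vertices of degree $3$. It has $n$ leaves. Put a uniform sign at one vertex and propagate it, flipping it independently on each edge with probability $1/4$. The signs at the leaves are the votes. All probabilities are rational, so a finite test realizes them exactly. Signs at tree distance $d$ have covariance $2^{-d}>0$, so the sketch is connected.

Declaring the sign at an inner vertex $w$ to be the true label gives an explanation. The branches at $w$ are independent given this sign. Two leaves in the same branch have conditional covariance

$$2^{-d(i,j)}-2^{-d(i,w)-d(j,w)}>0 .$$

So the families are exactly the branches.

Both accuracies of classifier $i$ equal $(1+2^{-d(i,w)})/2$. Different inner vertices $w,w'$ give different points, as a leaf lying beyond $w'$ is farther from $w$ than from $w'$. The mirror points have accuracies below $1/2$. This gives $2(n-m+1)$ distinct points.

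For the last claim, use the same construction with two adjacent inner vertices carrying $n/2$ leaves each. There are four distinct points, and all their families have size at most $n/2$. ∎

## S4 Theorem 3: groups that depend on the label

Let $(A,B)$ and $(C,D)$ be explanations of a connected sketch, neither equal nor mirrors, whose groups have size at most $s$. Assume for contradiction that $n>4s$.

Let $T_1,\dots,T_4$ be $A,B,-C,-D$ in any order. They sum to zero, and no two of them sum to zero. A common irreducible factor of $A$ and $B$ would be a proper factor of $F$. So $A$ and $B$ are coprime, and no nonconstant factor divides all four terms.

**Case 1: two terms share a nonconstant factor.** Number them $T_1,T_2$. Let $g=\gcd(T_1,T_2)$ and $h=\gcd(T_3,T_4)$. These are coprime forms on sets $G\ne\emptyset$ and $H$, where $H$ may be empty. Write $T_a=gU_a$ for $a=1,2$ and $T_a=hU_a$ for $a=3,4$. Then

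$$g\,(U_1+U_2)=-h\,(U_3+U_4)\neq0 .$$

So $g$ divides $U_3+U_4$, which is a form on $[n]\setminus H$. In particular $G\cap H=\emptyset$.

If $U_3+U_4$ is irreducible, it is proportional to $g$. It is then an irreducible factor of $T_1$, and $n-|H|\le s$.

If it is reducible, Lemma 2(i) shows that the coprime forms $U_3,U_4$ separate no common trio. By Lemma 3, at most two of their groups cover $[n]\setminus H$.

Either way, $n-|H|\le2s$. This forces $H\neq\emptyset$, so the symmetric argument gives $n-|G|\le2s$. Adding the two bounds and using $|G|+|H|\le n$ gives $n\le4s$, a contradiction.

**Case 2: the four terms are pairwise coprime.** Fix a classifier $j$. Since $n>4s$, some classifier $k$ lies outside all four groups of $j$. Put $L_a=T_a^{(j)}$ and $M_a=T_a^{(k)}$. Over $K_{\{j,k\}}$,

$$\sum_{a=1}^4c_a\,L_a(x_j)\,M_a(x_k)=0,\qquad c_a\ne0 .$$

By Lemma 1, the $L_a$ are pairwise independent, and so are the $M_a$.

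Write $[L,L']$ for the determinant of two binary linear forms. If $L$ has coefficients $(u,w)$, this is the value of $L'$ at the zero $(-w,u)$ of $L$. Substitute first the zeros of $L_1$ and $M_2$, and then those of $L_2$ and $M_1$:

$$c_3[L_1,L_3][M_2,M_3]=-c_4[L_1,L_4][M_2,M_4],$$
$$c_3[L_2,L_3][M_1,M_3]=-c_4[L_2,L_4][M_1,M_4].$$

Dividing one equation by the other gives an equality of cross-ratios,

$$\frac{[L_1,L_3][L_2,L_4]}{[L_1,L_4][L_2,L_3]}=\frac{[M_1,M_3][M_2,M_4]}{[M_1,M_4][M_2,M_3]}=:\lambda .\tag{2}$$

We claim that every classifier $i\notin\{j,k\}$ occurs in at least two of the eight factors $L_a,M_a$.

If it occurs in none, then $\{i,j,k\}$ is separated for all four terms. This contradicts Lemma 2(ii).

Suppose it occurs in exactly one. Equation (2) holds for every numbering of the terms and is symmetric in $j$ and $k$, so we may take that factor to be $L_1$. Then $\lambda$ is free of $x_i$. So is the linear form

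$$N=[L_2,L_4]\,L_3-\lambda\,[L_2,L_3]\,L_4,$$

which is nonzero because $L_3,L_4$ are independent. Equation (2) says that $[L_1,N]=0$. Clearing denominators gives $pL_1=qN'$ with nonzero polynomials $p,q,N'$, where $q$ is free of $x_j$ and $N'$ is free of $x_i$. But the prime $L_1$ involves both $x_j$ and $x_i$, so it divides neither $q$ nor $N'$. This proves the claim.

Each of the eight factors involves at most $s-1$ classifiers outside $\{j,k\}$. Hence $2(n-2)\le8(s-1)$, which again contradicts $n>4s$.

**Sharpness.** Put $t_{i,\alpha}=2i$ and $t_{i,\beta}=2i+1$. For $i<j$ define

$$p_{ij}=\sum_{\ell,\ell'}(t_{j,\ell'}-t_{i,\ell})\,x_{i,\ell}\,x_{j,\ell'} .$$

Its coefficients are positive integers with sum $8(j-i)$. Their matrix has determinant $1$, so $p_{ij}$ is irreducible. Apply Ptolemy's identity

$$(t_3-t_1)(t_4-t_2)=(t_2-t_1)(t_4-t_3)+(t_4-t_1)(t_3-t_2)$$

to each coefficient. It gives $U=V+W$ for

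$$U=p_{13}p_{24},\qquad V=p_{12}p_{34},\qquad W=p_{14}p_{23}.$$

Their values at $\mathbf 1$ are in the ratio $4:1:3$. Let $U',V',W'$ be the same forms on classifiers $5,\dots,8$. Then

$$UW'+VV'=VU'+WW' .$$

After normalization, the two sides are explanations of one finite test with prevalences $12/13$ and $4/13$. Their mirrors have prevalences $1/13$ and $9/13$.

For $n=8r$, replace each classifier by $r$ exact copies. Each $p_{ij}$ stays irreducible, because any two of its $2r$ classifiers have nonzero covariance under it. All groups then have size $2r=n/4$. The forms $UW'$ and $VV'$ are coprime, and two of their groups cannot cover $[n]$. The sketch is therefore connected by Lemmas 3 and 2(i). ∎

## S5 Theorem 4: decoding the proposals of all trios

Expectations below are averages over the test. Let $X_i$ indicate that classifier $i$ votes $\alpha$. The evaluator counts the items and, for each set of at most three classifiers, the items on which all of them vote $\alpha$. These counters give $f_i=\mathbb E X_i$ and the mixed central moments $\Delta_{ij},\Delta_{ijk}$ of the $X_i$.

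### S5.1 The proposal of a trio

Each trio $\{a,b,c\}$ proposes a point $\theta_{abc}$. If $\Delta_{ab}\Delta_{ac}\Delta_{bc}\le0$, all its coordinates are set to $1/2$. Otherwise put

$$\sigma=\sqrt{\Delta_{ab}\Delta_{ac}\Delta_{bc}},\qquad \hat v_a=\frac{\sigma}{\Delta_{bc}},\quad \hat v_b=\frac{\sigma}{\Delta_{ac}},\quad \hat v_c=\frac{\sigma}{\Delta_{ab}},\qquad \hat\kappa=\frac{\Delta_{abc}}{\sigma}.$$

For $i$ outside the trio, let $\hat v_i$ be the median of $\Delta_{ia}/\hat v_a$, $\Delta_{ib}/\hat v_b$ and $\Delta_{ic}/\hat v_c$. With $\hat z_\pm=(\hat\kappa\pm\sqrt{\hat\kappa^2+4})/2$, the proposal is

$$\hat P_\alpha=\frac1{1+\hat z_+^2},\qquad \hat P_{i,\alpha}=f_i+\hat v_i\hat z_+,\qquad \hat P_{i,\beta}=1-f_i-\hat v_i\hat z_- ,\tag{3}$$

clipped to $[0,1]$. On the trio itself, this is the independent evaluator of [1].

Let $d(\theta,\theta')$ be the maximum-norm distance from $\theta$ to the nearer of $\theta'$ and its mirror. Mirroring is an isometric involution, so $d$ is symmetric and satisfies the triangle inequality. Let $\theta^*$ be the true point and put $\eta=5\varepsilon/\delta^3$.

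Necessarily $\delta\le1/2$. If $\varepsilon>\delta^2/20$, then $3\eta>1$ and parts (a) and (b) are trivial. So assume $r:=\varepsilon/\delta^2\le1/20$. Call a trio *transversal* if it meets three blocks.

**Lemma 4.** *Every transversal trio has $d(\theta_{abc},\theta^*)\le\eta$.*

*Proof.* Let $Z$ equal $z_+=\sqrt{P_\beta/P_\alpha}$ on $\alpha$ items and $z_-=-1/z_+$ on $\beta$ items. It has mean $0$, variance $1$ and third moment $\kappa=z_++z_-$. Put

$$v_i=\sqrt{P_\alpha P_\beta}\,(P_{i,\alpha}+P_{i,\beta}-1).$$

Then $z_\pm=(\kappa\pm\sqrt{\kappa^2+4})/2$, and (3) holds exactly without the hats. Also

$$\delta\le|v_i|\le\tfrac12,\qquad |v_iz_\pm|\le1,\qquad |\kappa|\le (P_\alpha P_\beta)^{-1/2}\le1/\delta .$$

Mirroring negates $\kappa$ and every $v_i$, and preserves the hypotheses. We may thus assume $v_av_bv_c>0$.

Write $X_i=f_i+v_iZ+\xi_i$, where $\xi_i$ has mean zero on each label. On each label, the mixed moments of the $\xi_i$ are the $\Gamma$'s up to sign. For $i,j$ in different blocks this gives

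$$\Delta_{ij}=v_iv_j+\mathbb E\,\xi_i\xi_j=v_iv_j\,e_{ij},\qquad |e_{ij}-1|\le r .$$

Similarly, $\Delta_{abc}-\kappa v_av_bv_c$ is the sum of $\mathbb E\,\xi_a\xi_b\xi_c$ and three terms like $v_a\mathbb E\,Z\xi_b\xi_c$. Since $\mathbb E|Z|\le1$, its absolute value is at most $2.5\,\varepsilon$.

In particular $\Delta_{ab}\Delta_{ac}\Delta_{bc}>0$. We have $\hat v_a/v_a=\sqrt{e_{ab}e_{ac}/e_{bc}}$ and, for $i$ outside the block of $a$,

$$\frac{\Delta_{ia}/\hat v_a}{v_i}=e_{ia}\sqrt{\frac{e_{bc}}{e_{ab}e_{ac}}}.$$

Both ratios lie between $(1-r)^{5/2}$ and $(1-r)^{-5/2}$, and hence within $3r$ of $1$. The same holds for $b$ and $c$. Every $i$ is outside the blocks of at least two trio members, so the median preserves the bound:

$$|\hat v_i-v_i|\le3r|v_i|\quad\text{for all } i .$$

Next, $v_av_bv_c/\sigma=(e_{ab}e_{ac}e_{bc})^{-1/2}$ is within $2r$ of $1$. Therefore

$$|\hat\kappa-\kappa|\le 2r|\kappa|+1.1\cdot2.5\,\varepsilon/\delta^3\le\eta .$$

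The maps $\kappa\mapsto z_\pm$ and $z\mapsto1/(1+z^2)$ are $1$-Lipschitz, so the prevalence error is at most $\eta$. Each accuracy error is at most

$$|\hat v_i|\,|\hat z_\pm-z_\pm|+|\hat v_i-v_i|\,|z_\pm|\le0.575\,\eta+3r\le\eta,$$

since $3r=0.6\,\delta\eta\le0.3\,\eta$. Clipping does not increase these errors. ∎

Both decoders below search over pairs $(\theta,\rho)$, where $\theta$ is a proposal and $\rho$ is a distance between two proposals, possibly zero. There are polynomially many such pairs. Call a trio *close* if its proposal is within $\rho$ of $\theta$. Lemma 4 has two consequences.

- **(F1)** Some pair with $\rho\le2\eta$ makes every transversal trio close.
- **(F2)** If $\rho\le2\eta$ and some transversal trio is close, then $d(\theta,\theta^*)\le3\eta=15\varepsilon/\delta^3$.

### S5.2 The list

For each $y=3,\dots,n$, form the graph on $[y-1]$ that joins $i,j$ when $\{i,j,y\}$ is not close. Among the pairs $(\theta,\rho)$ that make this graph disconnected, choose one with least $\rho$ and list its $\theta$. Such pairs exist, since the largest $\rho$ leaves no edges.

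Consider the least $y$ for which $[y]$ meets three blocks. Then $[y-1]$ meets exactly two blocks, and $y$ is in a third. For the pair in (F1), no edge joins the two blocks. So the chosen pair has $\rho\le2\eta$.

If no transversal trio were close for the chosen pair, its graph would contain every edge between the two blocks and would be connected. So (F2) applies, which proves (a).

### S5.3 The preferred point

Given $(\theta,\rho)$ and two classifiers $a,b$, let $H_{ab}$ be the following graph on the other classifiers. It joins $i,j$ when neither $\{a,i,j\}$ nor $\{b,i,j\}$ is close.

Call a close trio *sound* if each member lies in a component with fewer than $n/2$ vertices in the graph of the other two. *Accept* $(\theta,\rho)$ if the sound trios form a connected hypergraph on all of $[n]$. The largest $\rho$ is always accepted. The preferred point is the $\theta$ of an accepted pair with least $\rho$.

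Assume that all blocks are smaller than $n/2$.

*If every transversal trio is close, the pair is accepted.* Let $\{a,b,c\}$ be transversal. Take vertices $i,j$ of $H_{ab}$ with $i$ in the block of $c$ and $j$ outside it. Then $j$ shares a block with at most one of $a,b$. So one of $\{a,i,j\}$ and $\{b,i,j\}$ is transversal, and $i,j$ are not joined. The component of $c$ thus stays inside its block. The same holds for $a$ and $b$, so the trio is sound. Any two classifiers from different blocks lie in a transversal trio, so the sound trios connect $[n]$.

*If no transversal trio is close, the pair is rejected.* Suppose $a,b$ lie in a block $S$ and $c$ does not. Any two classifiers from different blocks outside $S$ are joined in $H_{ab}$. There are at least two such blocks, so all of $[n]\setminus S$ lies in the component of $c$. This is more than $n/2$ vertices, and $\{a,b,c\}$ is not sound. Every sound trio therefore lies inside one block, and such trios cannot connect $[n]$.

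The first statement and (F1) show that the chosen pair has $\rho\le2\eta$. The second statement and (F2) then prove (b).

### S5.4 The lower bound

Choose rationals $0<\delta\le1/4$ and $1<z\le3/2$. Put $\kappa=z-1/z$ and $\varepsilon=\kappa\delta^3$. We construct two finite tests of three classifiers.

In the first, the classifiers are independent, with

$$P_\alpha=\frac1{1+z^2},\qquad P_{i,\alpha}=\tfrac12+\delta z,\qquad P_{i,\beta}=\tfrac12+\delta/z .$$

For the second, start from independent classifiers with $P_\alpha=1/2$ and all accuracies $1/2+\delta$. On each label, add $\varepsilon\prod_i(2X_i-1)$ to the conditional frequency of each pattern. The frequencies stay nonnegative, since $\varepsilon\le1/64\le(1/2-\delta)^3$. The single and pair marginals are unchanged, and $|\Gamma_{1,2,3,\ell}|=\varepsilon$.

Both tests satisfy the hypotheses, with $v_i=\delta$. Both have $f_i=1/2$, $\Delta_{ij}=\delta^2$ and $\Delta_{123}=\varepsilon$, so their sketches coincide. The mirror-invariant quantity $|P_\alpha-1/2|$ is $0$ in the second test. In the first it is

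$$\frac{\kappa}{2(z+1/z)}>\frac{\kappa}{5}.$$

Any single answer is therefore off by more than $\kappa/10=\varepsilon/(10\delta^3)$ on one of them. ∎

## S6 Theorem 5: any number of labels

The proof uses the following result.

**Splitting theorem** (Lovitz and Petrov [8, Theorem 4]). *Over any field, let $E=\{x_{a,1}\otimes\dots\otimes x_{a,m}\}_a$ be a finite multiset of at least two nonzero product tensors, with $m\ge2$. Put $d_j=\dim\operatorname{span}\{x_{a,j}\}_a$. If $\dim\operatorname{span}E\le\sum_j(d_j-1)$, then $E$ divides into two nonempty parts whose spans meet only in $0$.*

Let $\sum_aA_a=\sum_bC_b$, where the $A_a$ are the given explanation and the $C_b$ are a competitor. Partition the terms $A_a$ and $-C_b$ into minimal nonempty collections with sum zero. By nonnegativity, each collection has a term from each side.

Suppose some collection $E$ contains two of the given forms, say $A_1$ and $A_2$. More than $(2R-2)s$ classifiers tell these labels apart, so $2R-2$ families cannot cover them. By Lemma 3, some set $S$ of $2R-1$ of them lies in pairwise different families of both explanations.

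Over $K_S$, every term is a product tensor with factors indexed by $S$. For $i\in S$, the factors $A_1^{(i)}$ and $A_2^{(i)}$ give classifier $i$ different vote frequencies, so they are not real multiples of each other. Lemma 1, whose proof does not use the number of possible votes, gives $d_i\ge2$. Since the terms of $E$ sum to zero,

$$\dim\operatorname{span}E\le2R-1\le\sum_{i\in S}(d_i-1).$$

So $E$ splits. Each of its two parts then sums to zero, contrary to minimality.

Every collection therefore contains exactly one $A_a$. There are $R$ collections and at most $R$ forms $C_b$, so each contains exactly one $C_b$. The two explanations agree up to order.

For sharpness, use the classical finite-difference identity for binomial mixtures,

$$\sum_{r=0}^{2R-1}(-1)^r\binom{2R-1}{r}\prod_{i=1}^{2R-2}\bigl(r\,x_{i,\alpha}+(2R-1-r)\,x_{i,\beta}\bigr)=0 .$$

It holds because the product has degree $2R-2$ in $r$. After normalization, the even and the odd terms are two different explanations with $R$ labels each. Replace every classifier by $s$ copies. Both explanations then have the same families, of size $s$, and all $(2R-2)s$ classifiers tell every two labels apart. ∎
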